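\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{A Short Complexity Proof for Parameter-free Level-set Methods
in Convex Function-constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Lan and Lin proved that two parameter-free level-set methods, based on
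fixed point and secant steps, solve H\"older smooth convex problems with function
constraints and unknown optimal value in $\Ocal(\vep^{-2/(1+3\rho)})$ oracle calls.
We give a short, self-contained proof of their theorem for the same algorithms.
It rests on a packing argument. While the upper bound kept by the method stays
near $\delta$, every step raises the level by at least a constant multiple of
$\delta$, and secant steps grow geometrically. Weak duality confines these steps
to an interval of length $\Ocal(\Lambda\delta)$, where $\Lambda$ is one plus the
$\ell_1$-norm of a Lagrange multiplier. The resulting count also sharpens the
theorem. The factor $\Lambda\log\Lambda$ in the complexity becomes $\Lambda$ for
the fixed point method and $\log\Lambda$ for the secant method.
\end{abstract}

\section{Introduction}

We study the oracle complexity of the convex program
\begin{equation}\label{pb:main}
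f^*=\min_{\x\in\X}\ f(\x)\quad\text{s.t.}\quad g_i(\x)\le0,\quad i=1,\ldots,m,
\end{equation}
where $\X\subset\R^d$ is compact and convex, and $f,g_1,\ldots,g_m$ are convex and
H\"older smooth with an unknown exponent $\rho\in[0,1]$. Level-set methods look for
$f^*$ as the smallest root of the value function
\[
V(\eta):=\min_{\x\in\X}v(\x,\eta),\qquad
v(\x,\eta):=\max\{f(\x)-\eta,\ g_1(\x),\ldots,g_m(\x)\}.
\]
An outer loop updates the level $\eta$, and an inner loop computes bounds on $V(\eta)$.

This reformulation was used by Lemar\'echal, Nemirovskii and Nesterov~\cite{LNN};
see also \cite[Sec.~2.3]{Nes}. Aravkin et al.~\cite{ABDFR} showed that the secant
method converges linearly when $V$ is evaluated only to a fixed relative accuracy.
Their total cost is that of one inner solve times a logarithm of $1/\vep$. Lin,
Nadarajah and Soheili~\cite{LNS} developed a fixed point iteration that keeps its
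iterates feasible. For the inner problem, Lan~\cite{Lan} accelerated the level
methods of \cite{LNN,BN}. His accelerated prox-level (APL) method attains the
optimal complexity $\Ocal(\vep^{-p})$, where $p:=2/(1+3\rho)$, without knowing
$\rho$ or the smoothness constant.

Deng, Lan and Lin~\cite{DLL} combined APL with an inexact fixed point (IFP) method
and with a truncated inexact secant (TIS) method. Let $\y^*$ be a Lagrange
multiplier and $\Lambda:=1+\norm{\y^*}_1$. Their main theorem
\cite[Theorem~4.2]{DLL} states that the warm starts of both methods are valid, that
the outputs are $\vep$-optimal, and that the oracle complexities are, respectively,
\begin{equation}\label{eq:old}
\Ocal\big(\Lambda\log\Lambda\cdot\vep^{-p}\big)
\qquad\text{and}\qquad
\Ocal\big(\min\{\Lambda\log\Lambda,\ \log(1/\vep)\}\cdot\vep^{-p}\big).
\end{equation}
Lin and Zhang~\cite{LZ} have since developed a penalty method for problems with
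quadratic growth, and their comparison table lists the bound \eqref{eq:old} for TIS.
We know of no proof of the theorem other than the original one.

Beyond the analysis of one APL gap reduction, that proof has five parts. It
establishes a linear rate for IFP \cite[Theorem~3.2]{DLL}. It relates
$\partial V(f^*)$ to $\y^*$ through subdifferential calculus and the Fritz John
conditions \cite[Theorem~3.3]{DLL}. It obtains a second rate for TIS by multiplying
recurrences as in \cite{ABDFR} \cite[Theorem~3.5]{DLL}. It bounds the cost of APL in
two cases, according to the size of $V(\eta)$ \cite[Theorem~4.1]{DLL}. Finally, it
sums these costs by splitting the outer iterations at a tuned index, with two
further cases for each method.

\subsection{Contributions}

First, we replace these five parts by one line of weak duality and a counting
argument. The upper bound kept by either method never increases, so the entire run
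can be divided according to the size of this bound. We count how many steps of the
level fit into each part (Proposition~\ref{prop:pack}) and sum one geometric series.
No convergence rate for the levels is needed, and the secant method requires only
one inequality more than the fixed point method.

Second, this argument gives smaller bounds for a wider range of parameters; see
Table~\ref{tab:compare}. In particular, TIS attains the order $\vep^{-p}$ with only
logarithmic dependence on the multiplier.

The new ingredient is Proposition~\ref{prop:pack}, together with its use across both
loops. Grouping iterations by the size of a gap is a familiar device for level
methods \cite{LNN,Lan}. Proposition~\ref{prop:gap} is Lan's estimate~\cite{Lan}, which
was applied to $v$ in \cite{DLL}, and the secant minorant in
Proposition~\ref{prop:valid} is the one used in \cite{ABDFR,DLL}. We prove these as
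well, so that the paper relies only on elementary convexity.

\begin{table}[h]
\centering\small
\caption{The factor multiplying $\vep^{-p}$ in the oracle complexity. Here $\alpha>1$
is the relative accuracy of the inner loop and $\beta$ is the stepsize.}
\label{tab:compare}
\medskip
\begin{tabular}{llll}
\toprule
Method & Analysis & Parameters & Factor\\
\midrule
IFP & \cite{DLL} & $0<\beta<1$ & $\Lambda\log\Lambda$\\
IFP & this paper & $0<\beta\le1$ & $\Lambda$\\
TIS & \cite{DLL} & $1/2<\beta\le1$, $\alpha<2\sqrt\beta$
    & $\min\{\Lambda\log\Lambda,\log(1/\vep)\}$\\
TIS & this paper & $0<\beta\le1$, $\alpha<1+\beta$
    & $\min\{\log\Lambda,\log(1/\vep)\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries}

We assume that \eqref{pb:main} is feasible and that $f$ and the $g_i$ are
real-valued. The Euclidean diameter of $\X$ is $D$. A point $\x\in\X$ is
\emph{$\vep$-optimal} if $f(\x)-f^*\le\vep$ and $g_i(\x)\le\vep$ for all $i$, that
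is, if $v(\x,f^*)\le\vep$. Logarithms in order estimates are understood to be at
least one.

For $\phi\in\{f,g_1,\ldots,g_m\}$, let
$\ell_\phi(\x,\z):=\phi(\z)+\inner{\phi'(\z)}{\x-\z}$, where $\phi'(\z)$ is the
subgradient given by the oracle. The smoothness assumption is that
$\phi(\x)-\ell_\phi(\x,\z)\le\frac{M}{1+\rho}\norm{\x-\z}^{1+\rho}$ on $\X\times\X$;
the constant $M$ is called $\bar M$ in \cite{DLL}. The model
$v_\ell(\x,\z,\eta):=\max\{\ell_f(\x,\z)-\eta,\ell_{g_1}(\x,\z),\ldots,\ell_{g_m}(\x,\z)\}$
is then convex in $\x$ and satisfies
\begin{equation}\label{eq:model}
v_\ell(\x,\z,\eta)\le v(\x,\eta)\le
v_\ell(\x,\z,\eta)+\tfrac{M}{1+\rho}\norm{\x-\z}^{1+\rho},\qquad \x,\z\in\X.
\end{equation}

The following facts about $V$ are standard. It is convex, being a partial minimum of
a jointly convex function. It is nonincreasing and $1$-Lipschitz, because each
$v(\x,\cdot)$ is. Also $V(f^*)=0$: an optimal point has $v(\x,f^*)=0$, and a point
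with $v(\x,f^*)<0$ would be feasible and better than optimal.

A \emph{Lagrange multiplier} is a vector $\y^*\in\R^m_+$ such that
$f^*\le f(\x)+\sum_iy_i^*g_i(\x)$ on $\X$. By convexity, every KKT multiplier has this
property. Subtracting $\eta$ and bounding $f(\x)-\eta$ and each $g_i(\x)$ by
$v(\x,\eta)$ gives $f^*-\eta\le\Lambda v(\x,\eta)$. Hence
\begin{equation}\label{eq:dual}
f^*-\eta\le\Lambda V(\eta)\qquad\text{for all }\eta\in\R.
\end{equation}
If there is no multiplier, we put $\Lambda=\infty$ and do not use \eqref{eq:dual}.

\subsection{Paper Structure}

Section~\ref{sec:methods} recalls the algorithms and their basic properties.
Section~\ref{sec:count} states the packing bound and the main theorem. All proofs are
in Appendices~\ref{app:methods} and~\ref{app:count}.

\section{The APL-based Level-set Methods}\label{sec:methods}

\subsection{The gap reduction}

Both methods access the oracle through Algorithm~\ref{alg:gap}, which improves a pair
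of bounds on $V(\eta)$. It is \cite[Algorithm~5]{DLL} with $\theta=2\gamma-1$ and the
weights $2/(k+1)$ chosen there. An iteration uses at most two oracle calls, at $\z^k$
and $\tilde\y^k$.

\begin{algorithm}[h]
\small
\caption{Gap reduction $\G(\x,l,\eta)$, with parameter $\gamma\in(1/2,1)$}\label{alg:gap}
Set $u=v(\x,\eta)$, $\lambda=(u+l)/2$, $\x^0=\y^0=\x$, $b_0=l$, $X_0=\X$\;
\For{$k=1,2,\ldots$}{
 Set $a_k=2/(k+1)$ and $\z^k=(1-a_k)\y^{k-1}+a_k\x^{k-1}$\;
 Set $b_k=\max\big\{b_{k-1},\ \min\{\lambda,\ \min_{\y\in X_{k-1}}v_\ell(\y,\z^k,\eta)\}\big\}$\;
 \lIf{$u-b_k\le\gamma(u-l)$}{\Return $(\y^{k-1},b_k)$}
 Let $\x^k$ be the projection of $\x^0$ onto
   $L_k=\{\y\in X_{k-1}:v_\ell(\y,\z^k,\eta)\le\lambda\}$\;
 Choose a closed convex $X_k$ with
   $L_k\subseteq X_k\subseteq\{\y\in\X:\inner{\x^k-\x^0}{\y-\x^k}\ge0\}$\;
 Set $\tilde\y^k=(1-a_k)\y^{k-1}+a_k\x^k$\;
 Set $\y^k=\tilde\y^k$ if $v(\tilde\y^k,\eta)\le v(\y^{k-1},\eta)$, and $\y^k=\y^{k-1}$ otherwise\;
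 \lIf{$v(\y^k,\eta)-l\le\gamma(u-l)$}{\Return $(\y^k,b_k)$}
}
\end{algorithm}

\begin{proposition}\label{prop:gap}
Let $\x\in\X$, $l\le V(\eta)$ and $u=v(\x,\eta)>l$. Then Algorithm~\ref{alg:gap} is
well defined and returns a pair $(\x^+,l^+)$ after at most
\[
1+\Big(\frac{4MD^{1+\rho}}{(2\gamma-1)(u-l)}\Big)^{p}
\]
iterations. With $u^+=v(\x^+,\eta)$, we have $l\le l^+\le V(\eta)\le u^+\le u$ and
$u^+-l^+\le\gamma(u-l)$.
\end{proposition}

\subsection{The fixed point and secant methods}

Algorithm~\ref{alg:level} describes both methods. They differ only in the step $h_t$.
We call the inner loop at level $\eta_t$ \emph{stage $t$}, for $t\ge1$.

\begin{algorithm}[h]
\small
\caption{APL-based IFP and TIS methods}\label{alg:level}
\KwIn{$\bar\x^0\in\X$; $\eta_0,l_0$ with $0<l_0\le V(\eta_0)$;
$\alpha>1$, $\beta\in(0,1]$, $\gamma\in(1/2,1)$, $\vep>0$}
Set $u_0=v(\bar\x^0,\eta_0)$ and $t=0$\;
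\While{$u_t>\vep$}{
 Set $w_t=1$ if $t=0$, and $w_t=\min\{1,(u_{t-1}-l_t)/h_{t-1}\}$ otherwise\;
 Set $h_t=\beta l_t$ for IFP, or $h_t=\beta l_t/w_t$ for TIS\;
 Set $\eta_{t+1}=\eta_t+h_t$ and $\tilde l_{t+1}=l_t-w_th_t$\;
 Set $(\x,l,u)=(\bar\x^t,\ \tilde l_{t+1},\ v(\bar\x^t,\eta_{t+1}))$\;
 \While{$u>\max\{\alpha l,\vep\}$}{
   $(\x,l)\leftarrow\G(\x,l,\eta_{t+1})$, then $u\leftarrow v(\x,\eta_{t+1})$\;
 }
 Set $(\bar\x^{t+1},l_{t+1},u_{t+1})=(\x,l,u)$ and $t\leftarrow t+1$\;
}
\KwOut{$\bar\x^t$}
\end{algorithm}

These are Algorithms~7 and~8 of \cite{DLL}, with their APL subroutine written out as
the inner loop. Indeed, $\tilde l_1=(1-\beta)l_0$, and for $t\ge1$ substituting $w_t$ gives
\begin{align*}
\text{IFP:}\quad&h_t=\beta l_t,
 &\tilde l_{t+1}&=\max\Big\{1-\beta,\ 1+\frac{l_t-u_{t-1}}{l_{t-1}}\Big\}\,l_t,\\
\text{TIS:}\quad&h_t=\beta\max\Big\{1,\ \frac{\eta_t-\eta_{t-1}}{u_{t-1}-l_t}\Big\}\,l_t,
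 &\tilde l_{t+1}&=(1-\beta)l_t.
\end{align*}
As in \cite{DLL}, the starting triple $(\bar\x^0,\eta_0,l_0)$ is given. The further
condition $u_0\le\alpha l_0$ imposed there will not be needed.

\begin{proposition}\label{prop:valid}
Algorithm~\ref{alg:level} is well defined and each stage is finite. Whenever $u_t>\vep$,
\[
w_t>0,\qquad 0<\beta l_t\le h_t\le f^*-\eta_t,\qquad
0\le\tilde l_{t+1}\le V(\eta_{t+1}).
\]
Throughout the run, $l\ge0$, and $u$ is at most $u_0$ and never increases.
\end{proposition}

\section{Oracle Complexity by Counting}\label{sec:count}

From now on we assume $\alpha<1+\beta$ for TIS. A \emph{window} is an interval
$(\delta,\tau\delta]$ with $\delta\ge\vep$. For IFP we take $\tau=2$. For TIS we take
$\tau$ to be the midpoint of $(1,(1+\beta)/\alpha)$, so that
$q:=\beta/(\alpha\tau-1)>1$. Define
\[
\kappa:=\min\Big\{\Lambda,\ 1+\frac{f^*-\eta_0}{\vep}\Big\},\qquad
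N:=\begin{cases}
\alpha\tau\kappa/\beta&\text{for IFP},\\
1+\log_q(\alpha\tau\kappa/\beta)&\text{for TIS}.
\end{cases}
\]
These quantities appear only in the analysis.

\begin{proposition}\label{prop:pack}
For each window, at most $N$ indices $t\ge1$ have $u_t$ in that window.
\end{proposition}

The reason is that the corresponding steps have length at least $\beta\delta/\alpha$
and fit into an interval of length $\kappa\tau\delta$. Moreover, the bounds change
little within a window, so each secant step is at least $q$ times the previous one.
Summing over the windows gives the main theorem.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:level} with the IFP step, or with the TIS step and
$\alpha<1+\beta$.
\begin{enumerate}
\item At every stage, $0\le\tilde l_t\le V(\eta_t)$.
\item The algorithm stops at some index $T$, and $\bar\x^T$ is $\vep$-optimal. With
$\bar V':=\min\partial V(f^*)$ and the convention $\vep/0=\infty$, we have
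$0\le f^*-\eta_T\le\vep/|\bar V'|\le\Lambda\vep$.
\item The total number of iterations of Algorithm~\ref{alg:gap}, and hence the number
of calls to it, is
\[
\Ocal\big(\Lambda\,\vep^{-p}\big)\ \text{ for IFP},\qquad
\Ocal\big(\min\{\log\Lambda,\log(1/\vep)\}\,\vep^{-p}\big)\ \text{ for TIS}.
\]
Explicitly, it is zero if $u_0\le\vep$, and otherwise it is at most
\begin{equation}\label{eq:total}
(N+1)\,S\,\Big(J+\frac{(C/\vep)^p}{1-\tau^{-p}}\Big),
\end{equation}
where $S=\big\lceil\log_{1/\gamma}\frac{\alpha\tau}{\alpha-1}\big\rceil$,
$J=\big\lceil\log_\tau\frac{u_0}{\vep}\big\rceil$ and
$C=\frac{4\alpha MD^{1+\rho}}{(2\gamma-1)(\alpha-1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $2\sqrt\beta\le1+\beta$, Theorem~\ref{thm:main} covers all parameters allowed in
\cite[Theorem~4.2]{DLL}, and it implies each of the three parts of that theorem. The
bound $\Ocal(\vep^{-p}\log(1/\vep))$ for TIS holds even if no multiplier exists. As in
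\cite{DLL}, its hidden constant depends on $f^*-\eta_0$.
\end{remark}

\begin{remark}
A starting triple costs one more stage. Take any $\x\in\X$, put
$\eta_0=\min_{\y\in\X}\ell_f(\y,\x)\le f^*$, and run the inner loop at level $\eta_0$
from $l=0$. It ends either with an $\vep$-optimal point or with $0<l\le V(\eta_0)$.
The proof of \eqref{eq:total} bounds its cost, with $1$ in place of $N+1$ and the
initial value $v(\x,\eta_0)$ in place of $u_0$.
\end{remark}

\section{Conclusions}

The complexity theorem of Deng, Lan and Lin follows from counting the level steps
that fit into each window of the upper bound. The count treats both methods together
and improves their dependence on the multiplier. We do not claim that the remaining
factors $\Lambda$ and $\log\Lambda$ are optimal.

\appendix

\section{Proofs for Section~\ref{sec:methods}}\label{app:methods}

\subsection{Proof of Proposition~\ref{prop:gap}}

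We follow \cite{Lan} and omit the fixed argument $\eta$ of $v$ and $v_\ell$. If $L_k$
is empty, then $b_k\ge\lambda$ and the first stopping test succeeds, because
$\gamma>1/2$. Otherwise $\x^k$ exists, and the optimality condition for the projection
shows that $X_k$ can be chosen. By \eqref{eq:model} and induction, every $X_k$ contains
$\{\y\in\X:v(\y)\le\lambda\}$. Thus each $\y\in\X$ has $v(\y)>\lambda$ or
$v(\y)\ge\min_{X_{k-1}}v_\ell(\cdot,\z^k)$, and so $b_k\le V(\eta)$ for all $k$. Since
$b_k\ge l$ and $v(\y^k)\le u$, either stopping test gives the stated inequalities.

To count the iterations, put $r_k=\norm{\x^k-\x^{k-1}}$ and $e_k=v(\y^k)-\lambda$. As
$\x^k\in X_{k-1}$, we have $\inner{\x^{k-1}-\x^0}{\x^k-\x^{k-1}}\ge0$. Hence
$r_k^2\le\norm{\x^k-\x^0}^2-\norm{\x^{k-1}-\x^0}^2$ and $\sum_kr_k^2\le D^2$. Next,
$\norm{\tilde\y^k-\z^k}=a_kr_k$, and
$v_\ell(\tilde\y^k,\z^k)\le(1-a_k)v(\y^{k-1})+a_k\lambda$ by convexity. Therefore
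\eqref{eq:model} gives
\[
e_k\le(1-a_k)e_{k-1}+\tfrac{M}{1+\rho}(a_kr_k)^{1+\rho}.
\]
Multiply by $k(k+1)$ and sum over $k\le K$. Using $2^\rho\le1+\rho$ and then H\"older's
inequality, we obtain
\[
K(K+1)e_K\le2MK^{1-\rho}\sum_{k=1}^Kr_k^{1+\rho}\le2MD^{1+\rho}K^{3(1-\rho)/2}.
\]
If iteration $K$ does not return, then
$(\gamma-\frac12)(u-l)<e_K\le2MD^{1+\rho}K^{-1/p}$. This proves the bound. \qed

\subsection{Proof of Proposition~\ref{prop:valid}}

We show by induction that $0<l_t\le V(\eta_t)$ whenever $u_t>\vep$, obtaining the other
claims along the way. This holds for $t=0$. If it holds for $t$, then $\eta_t<f^*$, and
\begin{equation}\label{eq:minorant}
V(\eta_t+h)\ge l_t-w_th\qquad\text{for all }h\ge0.
\end{equation}
When $w_t=1$, this follows from the Lipschitz property. Otherwise it follows from
convexity, because
$V(\eta_{t-1})-V(\eta_t)\le u_{t-1}-l_t=w_t(\eta_t-\eta_{t-1})$.

Taking $h=f^*-\eta_t$ in \eqref{eq:minorant} gives $0<l_t\le w_t(f^*-\eta_t)$. Thus
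$0<w_t\le1$, and both step rules satisfy $\beta l_t\le h_t\le l_t/w_t\le f^*-\eta_t$.
Taking $h=h_t$ then gives $0\le\tilde l_{t+1}\le V(\eta_{t+1})$.

By Proposition~\ref{prop:gap}, stage $t+1$ preserves $0\le l\le V(\eta_{t+1})$, and each
call to $\G$ multiplies the gap $u-l$ by at most $\gamma$. By the loop condition, every
call starts with
\begin{equation}\label{eq:gap}
u>\vep\qquad\text{and}\qquad(1-1/\alpha)\,u<u-l\le u.
\end{equation}
So the stage is finite. If it ends with $u_{t+1}>\vep$, then
$l_{t+1}\ge u_{t+1}/\alpha>0$, which completes the induction. Finally, neither a call
to $\G$ nor an increase of $\eta$ can increase $u=v(\x,\eta)$. \qed

\section{Proofs for Section~\ref{sec:count}}\label{app:count}

\subsection{Proof of Proposition~\ref{prop:pack}}

Since $u_t$ is nonincreasing, the indices in question are consecutive. Suppose that
$u_t\in(\delta,\tau\delta]$ for $s\le t<s+n$, where $s,n\ge1$. Each of these stages ends
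with $u_t>\vep$, so $l_t\ge u_t/\alpha>\delta/\alpha$. By Proposition~\ref{prop:valid},
\begin{equation}\label{eq:pack}
h_t\ge\frac{\beta\delta}{\alpha}\quad(s\le t<s+n),\qquad
\sum_{t=s}^{s+n-1}h_t\le f^*-\eta_s\le\kappa u_s\le\kappa\tau\delta.
\end{equation}
Here $f^*-\eta_s\le\kappa u_s$ follows from \eqref{eq:dual} if $\kappa=\Lambda$, and from
$\eta_s\ge\eta_0$ and $u_s>\vep$ otherwise. Hence $n\le\alpha\tau\kappa/\beta$, which is
the claim for IFP.

For TIS and $s<t<s+n$, we have $u_{t-1}\le\tau\delta<\alpha\tau l_t$, and $u_{t-1}>l_t$
because $w_t>0$. Therefore
\[
h_t\ge\frac{\beta l_t}{u_{t-1}-l_t}\,h_{t-1}\ge\frac{\beta}{\alpha\tau-1}\,h_{t-1}=q\,h_{t-1}.
\]
The last step in \eqref{eq:pack} is thus at least $q^{n-1}\beta\delta/\alpha$, and so
$q^{n-1}\le\alpha\tau\kappa/\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part 1 is contained in Proposition~\ref{prop:valid}.

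Part 2. Finitely many windows cover $(\vep,u_0]$, so the algorithm stops by
Proposition~\ref{prop:pack}. Since $\eta_T\le f^*$, we have
$v(\bar\x^T,f^*)\le u_T\le\vep$. The subgradient inequality at $f^*$ gives
$|\bar V'|(f^*-\eta_T)\le V(\eta_T)\le\vep$. If $\Lambda<\infty$, then \eqref{eq:dual}
says that $-1/\Lambda\in\partial V(f^*)$, so $|\bar V'|\ge1/\Lambda$.

Part 3. Fix a window $(\delta,\tau\delta]$, and consider the calls to $\G$ that start
with $u$ in this window. By \eqref{eq:gap}, their initial gaps lie in
$\big((1-1/\alpha)\delta,\ \tau\delta\big]$. By Proposition~\ref{prop:gap}, each of them
therefore takes at most $1+(C/\delta)^p$ iterations. One stage contains at most $S$ of
them, since each call multiplies the gap by at most $\gamma$. Since $u$ never increases,
every stage that contains such a call, except possibly the last, ends with $u_t$ in the
window. By Proposition~\ref{prop:pack}, there are at most $N+1$ such stages.

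Every call starts with $u\in(\vep,u_0]$, and this interval is covered by the windows with
$\delta=\tau^j\vep$, $0\le j<J$. The total number of iterations is thus at most
\[
(N+1)\,S\sum_{j=0}^{J-1}\Big(1+\Big(\frac{C}{\tau^j\vep}\Big)^{p}\Big),
\]
which gives \eqref{eq:total}. The order estimates follow from $J=\Ocal(\vep^{-p})$ and
the definitions of $N$ and $\kappa$. \qed

\end{document}
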